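\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\Mc}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}

\title{Undecidability of the existence of multi-dimensional martingale transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Strassen's theorem, two probability measures are the marginals of a martingale if and only if they are in convex order. We prove that no algorithm decides this property for the uniform distributions on two convex polytopes with rational vertices in $\R^d$, for any fixed $d\ge6$. The same holds, with rational data, for continuous piecewise affine densities if $d\ge5$, and for finite mixtures of uniform distributions on segments if $d\ge4$. In the latter class, uniqueness of the martingale transport and polarity of a given set are also undecidable. For finite rational mixtures of products of point masses and translated geometric distributions, the convex order is decidable exactly in dimension one. The proofs run a computation on the mass that irreducible components exchange through their frontiers.
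\end{abstract}

\section{Introduction}

Martingale optimal transport arose in the model-free pricing of derivatives, in the work of Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and of Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. One is given the laws $\mu$ and $\nu$ of $d$ assets at two dates, and optimizes over the set $\Mc(\mu,\nu)$ of martingale couplings of these laws. The first question is whether there is any such coupling. Strassen \cite{Strassen} proved that there is one exactly when $\mu\preceq\nu$ in the convex order.

On the line, this criterion is easy to use: one compares the means and the call prices. The same comparison yields the irreducible components of Beiglb\"ock \& Juillet \cite{BJ}, and the polar sets behind the duality of Beiglb\"ock, Nutz \& Touzi \cite{BNT}. In higher dimension, decompositions were obtained by Ghoussoub, Kim \& Lim \cite{GKL}, De March \& Touzi \cite{DMT}, and Ob{\l}\'oj \& Siorpaes \cite{OS}. De March \cite{DM} then derived a quasi-sure duality, under an assumption on the components or on the underlying set theory. These results do not provide a test replacing the comparison of calls, and Johansen \cite{Johansen} had shown that extremal convex functions are already dense in the plane. The distance to the convex order can be approximated numerically, see Alfonsi, Corbetta \& Jourdain \cite{ACJ}, Wiesel \& Zhang \cite{WZ}, and Bo{\l}botowski \cite{Bol}, but an approximation does not tell whether this distance is zero.

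We prove that an exact test does not exist. There is no algorithm which takes the rational vertices of two convex polytopes of $\R^6$ and decides whether their uniform distributions are joined by a martingale. For an elementary class of lattice distributions, the same happens in the plane, while the problem is decidable on the line. The difficulty is not that of comparing transcendental numbers: for polytopes, every piecewise affine test function with rational coefficients has a rational integral. To our knowledge, the convex order was not known to be undecidable for finitely described measures of this kind.

Our starting point is a phenomenon shown by Example 2.2 of \cite{DMT} and Example 4.2 of \cite{DM}. When $d\ge2$, a point may lie on the frontier of several components, and the sharing of its mass may depend on the coupling. This communication is the main obstacle in \cite{DM}. We use it to transmit signals, and to impose linear inequalities on them. The proofs do not rely on the duality or decomposition theorems quoted above.

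Several ingredients come from elsewhere. The matrix form of Post's problem goes back to Paterson \cite{Paterson}, and its quadratic version is standard for probabilistic automata \cite{BC}. Post's problem was recently used in convex geometry, for volume polynomials \cite[Section 6]{HS}. Ercan \cite[Section 11.3]{Ercan} builds martingales ending on a product of two circles, with almost every terminal point on two frontiers; our rows and columns have the same incidence structure. The planar proof uses Maxwell's reciprocal figures \cite{Maxwell} and the usual space-time table of a Turing machine. Finite linear programs were encoded in three-way transportation problems by De Loera \& Onn \cite{DO}. For other failures of the one-dimensional theory, see Br\"uckerhoff \& Juillet \cite{BrJ} and Beiglb\"ock, Hasenbichler \& Pammer \cite{BHaP}.

Section \ref{sec:problem} sets up the decision problem, together with a lemma used in all the constructions. The results are stated in Section \ref{sec:main}, and illustrated in Section \ref{sec:examples}. Section \ref{sec:compact} contains the proofs for compactly supported marginals, and Section \ref{sec:plane} treats the plane.

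\medskip
\noindent{\bf Notation}\quad We write $m[f]:=\int f\,dm$, $\Phi_\#m$ for an image measure, $U_A$ for the uniform probability on a polytope or segment $A$, and $\N:=\{0,1,\dots\}$. The slope of an affine function $u$ of one variable is $\dot u$. For finite measures on $\R^d$ with finite first moments, $\mu\preceq\nu$ means that $\mu[f]\le\nu[f]$ for all convex $f:\R^d\to\R$. The set $\Mc(\mu,\nu)$ consists of the measures $\P=\mu(dx)\P_x(dy)$ with second marginal $\nu$, where $\P_x$ is a probability with barycenter $x$. Our constructions give pairs with the same rational total mass, which we do not normalize.

\section{The decision problem}\label{sec:problem}

\subsection{Preliminaries}

We use Strassen's theorem, that $\Mc(\mu,\nu)\ne\emptyset$ if and only if $\mu\preceq\nu$, and two classical facts from computability theory, see \cite{Post} and \cite[Chapter 5]{Sipser}.

First, no algorithm decides whether a Turing machine halts when started on a blank half-infinite tape. We may assume that the head never tries to leave the tape, and that the initial state is not a halting state.

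Second, an \emph{instance of Post's problem} is a list $(g_k,h_k)_{1\le k\le n}$ of pairs of nonempty words on the alphabet $\{1,2\}$. A \emph{match} is a nonempty word $k_1\cdots k_m$ such that $g_{k_1}\cdots g_{k_m}=h_{k_1}\cdots h_{k_m}$. From a Turing machine one can compute an instance which has a match if and only if the machine halts.

\subsection{Confinement of martingale transports}

The following form of complementary slackness turns the convex order into a problem of sharing mass. It is important that the reference measures $m_\kappa$ may be signed.

\begin{Lemma}\label{lem:conf}
Let $S\subset\R^d$ and $\psi:S\to\R$ be Borel, and let $(\Lambda,\eta)$ be a $\sigma$-finite measure space. Suppose that we are given, measurably in $\kappa\in\Lambda$, an affine function $\ell_\kappa\le\psi$ on $S$, a signed measure $m_\kappa$ on $S_\kappa:=\{y\in S:\ell_\kappa(y)=\psi(y)\}$, and a point $x_\kappa$, with
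\[
\bar m_\kappa:=m_\kappa[1]\ge0,\qquad m_\kappa[y]=\bar m_\kappa x_\kappa,\qquad \int|m_\kappa|\big[1+|y|+|\psi|\big]\,d\eta<\infty .
\]
Set $\mu:=\int\bar m_\kappa\delta_{x_\kappa}d\eta$ and $\nu:=\int m_\kappa\,d\eta$, and assume $\nu\ge0$. Then $\Mc(\mu,\nu)$ is the set of all $\int\delta_{x_\kappa}\otimes p_\kappa\,d\eta$, where, for a.e.\ $\kappa$, $p_\kappa$ is a nonnegative measure on $S_\kappa$ with the same mass and first moment as $m_\kappa$, and $\int p_\kappa\,d\eta=\nu$.
\end{Lemma}

\begin{proof}
Every such measure is a martingale coupling. Conversely, for $\P\in\Mc(\mu,\nu)$, set $p_\kappa:=\bar m_\kappa\P_{x_\kappa}$. Only the concentration on $S_\kappa$ needs a proof. As $p_\kappa[\ell_\kappa]=m_\kappa[\ell_\kappa]=m_\kappa[\psi]$, we have $\int p_\kappa[\psi-\ell_\kappa]\,d\eta=\nu[\psi]-\nu[\psi]=0$, and $\psi-\ell_\kappa\ge0$ on $S$.
\end{proof}

\subsection{Problem formulation}

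We consider four classes of probability measures on $\R^d$. Each measure is given by a finite list of rational numbers.
\begin{itemize}
\item $\mathcal U_d$: the measures $U_A$, where $A$ is a convex polytope with rational vertices and nonempty interior.
\item $\mathcal A_d$: the measures on $[0,1]^d$ with a continuous positive density which is affine, with rational coefficients, on each simplex of a rational triangulation.
\item $\mathcal S_d$: the finite mixtures, with rational weights, of uniform distributions on nondegenerate segments with rational endpoints.
\item $\mathcal G_d$: the finite mixtures, with rational weights, of products of $d$ factors, each of the form $\delta_a$ or $\sum_{n\ge0}2^{-n-1}\delta_{a+n}$ with $a\in\Q$.
\end{itemize}
The convex order is \emph{decidable} on a class if some algorithm, given $\mu$ and $\nu$ in the class, always stops and tells whether $\mu\preceq\nu$.

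\begin{Remark}\label{rem:witness}
If $\mu\not\preceq\nu$, then $\mu[f]>\nu[f]$ for a maximum $f$ of finitely many affine functions, by monotone convergence. Their coefficients may be taken rational, by continuity. In the four classes such integrals can be computed to any accuracy. A failure of the convex order is therefore always detected by exhaustive search.
\end{Remark}

\section{Main results}\label{sec:main}

\subsection{Existence of a martingale transport}

\begin{Theorem}\label{thm:poly}
For every $d\ge6$, the convex order is undecidable on $\mathcal U_d$, even if both polytopes are symmetric about the origin.
\end{Theorem}

\begin{Theorem}\label{thm:seg}
{\rm(i)} For every $d\ge4$, the convex order is undecidable on $\mathcal S_d$.

\noindent{\rm(ii)} For every $d\ge5$, it is undecidable on $\mathcal A_d$, even if $\nu$ is the uniform distribution on $[0,1]^d$.
\end{Theorem}

These theorems are proved in Subsections \ref{sub:marg} and \ref{sub:poly}. For lattice distributions we obtain the exact threshold.

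\begin{Theorem}\label{thm:plane}
The convex order is decidable on $\mathcal G_d$ if and only if $d=1$.
\end{Theorem}

The case $d=1$ is Example \ref{ex:line}, and the case $d=2$ is proved in Section \ref{sec:plane}. In all three theorems, only the smallest dimension of undecidability needs to be treated. Indeed $\mu\otimes\gamma\preceq\nu\otimes\gamma$ if and only if $\mu\preceq\nu$, and we may take for $\gamma$ a Dirac mass or the uniform distribution on a cube.

\begin{Remark}
In each case we compute, from a Turing machine, a pair which is in convex order if and only if the machine does not halt. By Remark \ref{rem:witness}, these problems are $\Pi^0_1$-complete. We do not know whether the convex order is decidable on $\mathcal U_d$ for $2\le d\le5$.
\end{Remark}

\subsection{Uniqueness and polar sets}

A set is \emph{polar} if it is null for every element of $\Mc(\mu,\nu)$. The quasi-sure dual problem of \cite{DM} asks for superhedging outside a polar set. Polarity cannot be tested, even when a martingale coupling is known.

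\begin{Theorem}\label{thm:polar}
Let $d\ge4$. For pairs $\mu,\nu\in\mathcal S_d$ which are known to be in convex order, no algorithm decides whether $\Mc(\mu,\nu)$ is a singleton, and no algorithm decides whether a given product of two rational segments is polar.
\end{Theorem}

The proof is in Subsection \ref{sub:marg}.

\subsection{Some consequences}

On the line, a failure of the convex order is always witnessed by a function with at most two affine pieces. The first statement below rules out any effective analogue.

\begin{Corollary}\label{cor}
{\rm(i)} Let $d\ge6$. There is no computable function $N(A,B)$ such that, whenever $U_A\not\preceq U_B$ in $\mathcal U_d$, we have $U_A[f]>U_B[f]$ for some maximum $f$ of $N(A,B)$ affine functions.

\noindent{\rm(ii)} Given probability densities $p_0,\dots,p_4$ and $q_0,\dots,q_4$ on $[0,1]$, piecewise affine with rational data, no algorithm decides whether one Markov kernel maps $q_i$ to $p_i$ for all $i$.

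\noindent{\rm(iii)} One can construct two rational convex polytopes $A,B\subset\R^6$ such that, if ZFC is consistent, then $\Mc(U_A,U_B)\ne\emptyset$ but ZFC does not prove it.
\end{Corollary}

\begin{proof}
(i) Fix $N$. The subdivisions of $A$ and $B$ induced by a maximum $f$ of $N$ affine functions have a combinatorial type determined by the signs of finitely many determinants. Their vertices are rational functions of the coefficients of $f$. Triangulating the cells, we see that $U_A[f]-U_B[f]$ is an explicit semialgebraic function of these coefficients. By the decidability of the first-order theory of the real field \cite{Tarski}, we can decide whether it takes a positive value. A computable $N(A,B)$ would contradict Theorem \ref{thm:poly}.

(ii) Let $\mu,\nu\in\mathcal S_4$. We may assume that they have the same mean $\bar x$, since this is decidable and necessary for $\mu\preceq\nu$. Write them as the images of $U_{[0,1]}$ by piecewise affine maps $F$ and $G$. Let $\beta_0,\dots,\beta_4$ be the barycentric coordinates of a rational simplex whose interior contains both supports, and set $p_i:=\beta_i(F)/\beta_i(\bar x)$, $q_i:=\beta_i(G)/\beta_i(\bar x)$. Under the prior $\beta(\bar x)$, the posteriors of these two experiments have laws $\beta_\#\mu$ and $\beta_\#\nu$. By Blackwell's theorem \cite{Blackwell}, the kernel exists if and only if these laws are in convex order. Theorem \ref{thm:seg} (i) applies.

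(iii) Apply our construction to a machine which searches for a contradiction in ZFC. Then ZFC proves that $U_A\preceq U_B$ is equivalent to the consistency of ZFC, and we conclude by G\"odel's second incompleteness theorem.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The one-dimensional setting}

\begin{Example}\label{ex:line}
Let $\mu,\nu\in\mathcal G_1$. We first check that their means agree. Then $\mu\preceq\nu$ if and only if $C(k):=(\nu-\mu)[(\cdot-k)^+]\ge0$ for all $k$. Let $a_-$ and $a_+$ be the smallest and largest parameters $a$ in the two mixtures. We have $C(k)=0$ for $k\le a_-$, and $C(k+1)=C(k)/2$ for $k\ge a_+$. On $[a_-,a_++1]$, the function $C$ has finitely many affine pieces, with computable rational coefficients. Hence the convex order is decidable on $\mathcal G_1$.
\end{Example}

\subsection{Components sharing their frontiers}

\begin{Example}\label{ex:grid}
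Let $\nu$ be uniform on the sixteen points $y_{uv}:=(u,v,u^2-v^2)$, $u,v\in\{0,1,2,3\}$. Let $\mu$ be uniform on the eight barycenters of the rows ($v$ fixed) and of the columns ($u$ fixed). The functions $(u-u_0)^2$ and $(v-v_0)^2$ both differ from $\psi:=u^2$ by an affine function of $y_{uv}$. By Lemma \ref{lem:conf}, each barycenter sends its mass to its own row or column, where it must match three moments. Thus, with $\omega:=(1,-3,3,-1)$, the point $y_{uv}$ receives
\[
\tfrac1{32}+t\,\omega_u\omega_v\ \text{ from its row},\qquad \tfrac1{32}-t\,\omega_u\omega_v\ \text{ from its column},\qquad\text{for some }|t|\le\tfrac1{288}.
\]
The components are eight open quadrilaterals, and the number $t$ can be read at each of their vertices. In the next section, such grids slide along segments, so that $t$ becomes a function.
\end{Example}

\section{Proofs for compactly supported marginals}\label{sec:compact}

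\subsection{From Post's problem to functional inequalities}

For an increasing rational affine map $\phi:[0,1]\to[0,1]$ and $t\in L^1[0,1]$, let $T_\phi t$ be equal to $t\circ\phi^{-1}$ on $\phi([0,1])$, and to $0$ elsewhere.

\begin{Definition}
A \emph{system} has finitely many unknowns $t_j\in L^1[0,1]$, and finitely many constraints
\begin{equation}\label{eq:system}
l_i\le\sum_{e\in E_i}\gamma_e\,T_{\phi_e}t_{j(e)}\le r_i\quad\text{a.e.\ on }[0,1].
\end{equation}
Here $l_i\le r_i$ and $\gamma_e\neq0$ are rational, and the $E_i$ are disjoint finite sets of \emph{terms}. The system is \emph{reduced} if all $\gamma_e$ are positive, each unknown occurs in at most three terms, and each constraint has a term with $\phi_e={\rm id}$.
\end{Definition}

\begin{Lemma}\label{lem:post}
From an instance of Post's problem one can compute a reduced system $({\rm S}_0)$, with $l_i\le0\le r_i$ for all $i$, and with a distinguished unknown $\theta$ and constraint $0\le\theta\le1$, such that:

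\noindent{\rm(i)} if there is no match, there is a solution with $\theta=1$ and all unknowns bounded by $1$;

\noindent{\rm(ii)} if there is a match, zero is the only solution.
\end{Lemma}

We denote by $({\rm S}_1)$ the system in which the distinguished constraint is replaced by $1\le\theta\le1$. It has a solution if and only if there is no match.

\begin{proof}
For $w=k_1\cdots k_m$, let $G$ and $H$ be the integers with decimal expansions $g_{k_1}\cdots g_{k_m}$ and $h_{k_1}\cdots h_{k_m}$, with $G=H=0$ for the empty word $\emptyset$. Set
\[
V(w):=(1,G,H,G^2,GH,H^2),\qquad L(V):=V_4-2V_5+V_6-V_1 .
\]
Appending a letter $k$ acts affinely on $G$ and on $H$, so that $V(wk)=D_kV(w)$ for a computable integer matrix $D_k$. As $L(V(w))=(G-H)^2-1$, this number is $-1$ if $w$ is empty or a match, and is nonnegative otherwise.

Let $\phi_k(s):=(k+s)/(n+1)$ for $0\le k\le n$, and choose a rational $\beta>0$ such that each $\beta D_k$ has norm at most $1$ for the supremum norm. With $t=(t_1,\dots,t_6)$, consider
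\[
0\le\theta\le1,\qquad t=V(\emptyset)\,T_{\phi_0}\theta+\beta\sum_{k=1}^nD_kT_{\phi_k}t,\qquad 0\le L(t)+T_{\phi_0}\theta\le6 .
\]
Almost every $s$ has a digit $0$ in base $n+1$, and is uniquely of the form $\phi_{k_m}\circ\dots\circ\phi_{k_1}\circ\phi_0(s')$ with $m\ge0$ and all $k_i\ge1$. By induction on $m$, the middle equation is equivalent to
\[
t(s)=\beta^m\,\theta(s')\,V(w)\quad\text{a.e.},\qquad w:=k_1\cdots k_m .
\]
Then $L(t)+T_{\phi_0}\theta$ equals $0$ if $m=0$, and $\beta^m\theta(s')L(V(w))$ if $m\ge1$. Without a match, $\theta=1$ gives a solution bounded by $1$. A match forces $\theta=0$ a.e., and then $t=0$.

Each constraint already has a term with $\phi_e={\rm id}$. To reduce the system, replace an unknown which occurs $k$ times by unknowns $t^1,\dots,t^{2k}$ subject to $t^m+t^{m+1}=0$. In its $m$-th occurrence, use the coefficient $|\gamma_e|$, with $t^{2m-1}$ if $\gamma_e>0$ and with $t^{2m}$ if $\gamma_e<0$.
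\end{proof}

\subsection{Balanced measures}

We work with points $(u,v,q)\in\R^2\times(0,\infty)$. A \emph{row} is a level set of $v$, and a \emph{column} is a level set of $u$. A \emph{strand} is a segment
\[
s\in[0,1]\longmapsto\big(u(s),v(s),q\big),\qquad q:=(\dot u/\dot v)^2,
\]
where $u$ and $v$ are increasing rational affine functions. The map
\[
\Phi(u,v,q):=(u,\ q,\ qv,\ u^2-qv^2)\in\R^4
\]
is injective. By the choice of $q$, it is \emph{affine along each strand}.

Let $\zeta$ be a finite signed measure on a finite union of strands, absolutely continuous with respect to length. We may write $\zeta=\int\zeta^r_v\,dv=\int\zeta^c_u\,du$, where $\zeta^r_v$ and $\zeta^c_u$ are finitely supported in the row $v$ and in the column $u$. We call $\zeta$ \emph{balanced} if almost all these measures annihilate $1$ and $\Phi$. Equivalently,
\begin{equation}\label{eq:bal}
\zeta^r_v\text{ annihilates }1,u,u^2,q,\qquad\text{and}\qquad\zeta^c_u\text{ annihilates }1,q,qv,qv^2 .
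\end{equation}
The Vandermonde determinant then gives the \emph{three-point rule}: $\zeta^r_v=0$ if it is carried by at most three points with distinct values of $u$, and $\zeta^c_u=0$ if it is carried by at most three points with distinct values of $v$.

Set $\lambda':=(0,1,\frac13,\frac23)$, indexed by $0,\dots,3$. A \emph{grid} $G$ is given by two increasing rational affine functions $f_0,f_1$, called its \emph{ends}, and by $\lambda=(0,1,\lambda_2,\lambda_3)$ with distinct rationals $\lambda_2,\lambda_3\in(0,1)$. It consists of the sixteen strands $\sigma_{ij}:=(u_i,v_j,q_{ij})$, where
\[
u_i:=(1-\lambda_i)f_0+\lambda_if_1,\qquad v_j:=(1-\lambda'_j)f_0+\lambda'_jf_1,\qquad q_{ij}:=(\dot u_i/\dot v_j)^2 .
\]
Let $\omega_i:=\prod_{k\ne i}(\lambda_i-\lambda_k)^{-1}$, and define $\omega'_j$ from $\lambda'$ in the same way. Then
\begin{equation}\label{eq:ratio}
\omega'_1=-\omega'_0,\qquad -\frac{\omega_1}{\omega_0}=\frac{\lambda_2\lambda_3}{(1-\lambda_2)(1-\lambda_3)},
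\end{equation}
and the last ratio can be given any positive rational value. For a rational $\eps>0$, fixed later, and $t\in L^1[0,1]$, set
\[
\zeta_G(t):=\sum_{i,j=0}^3\omega_i\omega'_j\,(\dot v_j/\eps)^2\,(\sigma_{ij})_\#(t\,ds).
\]

\begin{Lemma}\label{lem:grid}
The measure $\zeta_G(t)$ is balanced.
\end{Lemma}

\begin{proof}
The weights $\omega_i$ are those of a third divided difference, so they annihilate the polynomials of degree at most two in $\lambda_i$. For fixed $j$ and $s$, the quantities $1$, $u_i(s)$, $u_i(s)^2$ and $q_{ij}=\dot u_i^2/\dot v_j^2$ are such polynomials. This is the condition on rows. For fixed $i$ and $s$,
\[
\dot v_j^2\,\big(1,\ q_{ij},\ q_{ij}v_j,\ q_{ij}v_j^2\big)=\big(\dot v_j^2,\ \dot u_i^2,\ \dot u_i^2v_j,\ \dot u_i^2v_j^2\big)
\]
has degree at most two in $\lambda'_j$. This is the condition on columns.
\end{proof}

\subsection{Connecting the grids}

Fix a reduced system. For $a\in\Q$, the \emph{port} $\Delta_a$ is the strand $s\mapsto(a+\eps s,a+\eps s,1)$. Densities on a strand are taken with respect to its parameter $s$. We introduce rational parameters $a_j,a'_j$ for each unknown, $b_e$ for each term, and $c_i$ for each constraint, together with the following grids.
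\begin{itemize}
\item For each unknown $t_j$, the grid $G_j$ has ends $a_j+\eps s$ and $a'_j+\eps s$, and $\lambda=\lambda'$. Its strands $\sigma_{00},\sigma_{11},\sigma_{22}$ are ports. We assign distinct ones to the terms containing $t_j$, and write $\Delta_{d_e}=\sigma_{k(e)k(e)}$ for the port assigned to $e$.
\item For each term $e$, the grid $G'_e$ has ends $d_e+\eps s$ and $b_e+\eps s$, and $\lambda=\lambda'$.
\item For each term $e\in E_i$, the grid $G''_e$ has ends $b_e+\eps s$ and $c_i+\eps\phi_e(s)$. Using \eqref{eq:ratio}, we choose its $\lambda$ so that
\begin{equation}\label{eq:gain}
-\frac{\omega_1}{\omega_0}\,(\omega'_{k(e)})^2\,\dot\phi_e=\gamma_e .
\end{equation}
\end{itemize}

Call \emph{position} of a function $u_i$ or $v_j$ its value for $\eps=0$. The positions are linear forms in the parameters. Among the abscissae $u_i$, the only equal forms come from the prescribed common values $d_e$, $b_e$ and $c_i$. Indeed, the two inner abscissae of $G'_e$ involve $b_e$ and $d_e$ with nonzero coefficients, and those of $G''_e$ involve $b_e$ and $c_i$. The same holds for the ordinates. We choose the parameters so that distinct forms take distinct values, and then $\eps$ smaller than all gaps between these values.

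Functions with distinct positions now have disjoint ranges. Two grids have at most one abscissa position and one ordinate position in common, and they can meet only on the corresponding port. Let $\Sigma$ be the union of all strands. The points of $\Sigma$ in a row have distinct values of $u$, and those in a column have distinct values of $v$.

\begin{Lemma}\label{lem:peel}
Every balanced measure on $\Sigma$ is of the form $\sum_G\zeta_G(t_G)$, with $t_G\in L^1[0,1]$.
\end{Lemma}

\begin{proof}
The strand $\sigma_{33}$ of a grid meets no other strand. Subtracting suitable measures $\zeta_G(t_G)$, we may assume that $\zeta$ vanishes on every $\sigma_{33}$. We show that $\zeta=0$ by repeated use of the three-point rule.

In each grid, the rows and columns of index $3$ meet no other grid and have three points left, so $\zeta$ vanishes on them. In $G'_e$ and $G''_e$, the same argument now applies to the index $2$. Apart from ports, only the strands $\sigma_{01}$ and $\sigma_{10}$ remain in these two grids.

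A row meeting $\Delta_{b_e}$ has three points left: one on this port, one in $G'_e$, and one in $G''_e$. So has a column meeting $\Delta_{b_e}$. Thus $\zeta$ vanishes on these rows and columns, which contain the strands $\sigma_{01}$ and $\sigma_{10}$ of both grids. Finally, each row of a grid $G_j$ has at most three points left, and each row meeting a port $\Delta_{c_i}$ has one.
\end{proof}

\begin{Lemma}\label{lem:wire}
The balanced measures on $\Sigma$ which vanish on all the ports $\Delta_{d_e}$ and $\Delta_{b_e}$ are the sums $\sum_G\zeta_G(t_G)$ in which the $t_j:=t_{G_j}$ are arbitrary, and $t_{G'_e}$, $t_{G''_e}$ are fixed rational multiples of $t_{j(e)}$. Such a measure has density $\sum_{e\in E_i}\gamma_eT_{\phi_e}t_{j(e)}$ on $\Delta_{c_i}$.
\end{Lemma}

\begin{proof}
We use Lemmas \ref{lem:grid} and \ref{lem:peel}. Fix $e\in E_i$, write $t,t',t''$ for the functions of $G_{j(e)},G'_e,G''_e$, and let $\omega$ be the weights of $G''_e$. The densities on $\Delta_{d_e}$ and $\Delta_{b_e}$ are
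\[
(\omega'_{k(e)})^2\,t+(\omega'_0)^2\,t',\qquad\text{and}\qquad(\omega'_1)^2\,t'+\omega_0\omega'_0\,t''.
\]
They vanish if and only if $-(\omega'_0)^2t'=\omega_0\omega'_0t''=(\omega'_{k(e)})^2t$. The grid $G''_e$ contributes the density $\omega_1\omega'_1\dot\phi_e\,T_{\phi_e}t''$ on $\Delta_{c_i}$. By \eqref{eq:ratio} and \eqref{eq:gain}, this is $\gamma_eT_{\phi_e}t$.
\end{proof}

\subsection{Construction of the marginals}\label{sub:marg}

Define signed measures $m^r$ and $m^c$ on $\Sigma$ by the constant densities
\[
(m^r,m^c):=\begin{cases}(0,0)&\text{on the ports }\Delta_{d_e}\text{ and }\Delta_{b_e},\\
(-l_i,\,r_i)&\text{on the port }\Delta_{c_i},\\
(M,M)&\text{on the strands not contained in these ports.}\end{cases}
\]
Every row or column meeting $\Sigma$ meets a strand of the last kind. For those meeting $\Delta_{c_i}$, this is due to the term with $\phi_e={\rm id}$. We may therefore compute an integer $M$ such that the row measures $m^r_v$ and the column measures $m^c_u$ all give a positive integral to $1$ and to $q$. We also take $M$ larger than the absolute densities of the measures of Lemma \ref{lem:wire} for which all $|t_j|\le1$.

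We apply Lemma \ref{lem:conf} on $S:=\Phi(\Sigma)$, identified with $\Sigma$, with $\psi:=u^2$. The labels $\kappa$ are the rows and the columns meeting $\Sigma$. They carry the Lebesgue measure, and the reference measures $m^r_v$ and $m^c_u$. For $y=\Phi(u,v,q)$,
\[
\psi-\big(y_4+2v_0y_3-v_0^2y_2\big)=q(v-v_0)^2,\qquad\psi-\big(2u_0y_1-u_0^2\big)=(u-u_0)^2 .
\]
This provides affine minorants whose contact sets are exactly the rows and the columns. The second marginal is $\nu=\Phi_\#(m^r+m^c)\ge0$.

Up to normalization, $\mu$ and $\nu$ belong to $\mathcal S_4$. For $\nu$, this holds because $\Phi$ is affine on strands. For $\mu$, divide the labels into finitely many rational intervals on which the same strands are met. On each interval, the mass $\bar m_\kappa$ is a rational constant, and the barycenter $x$ is a rational affine function of the label. This function is not constant, since $x_1=u$ for a column, while $x_3=vx_2$ with $x_2>0$ for a row.

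Given $(p_\kappa)$ as in Lemma \ref{lem:conf}, let $p^r$ and $p^c$ be its integrals over the rows and over the columns. Then $\zeta:=p^r-m^r=m^c-p^c$ satisfies
\begin{equation}\label{eq:feas}
\zeta\text{ is balanced},\qquad\text{and}\qquad-m^r\le\zeta\le m^c .
\end{equation}
Conversely, any such $\zeta$ yields an admissible $(p_\kappa)$ by disintegration of $m^r+\zeta$ and $m^c-\zeta$. Thus $\Mc(\mu,\nu)$ is parametrized by the solutions of \eqref{eq:feas}. By Lemma \ref{lem:wire}, each of them comes from a solution of the system \eqref{eq:system}. By the choice of $M$, each solution of \eqref{eq:system} bounded by $1$ gives a solution of \eqref{eq:feas}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:seg} (i).} Apply the construction to $({\rm S}_1)$. All its steps are effective. By Lemma \ref{lem:post}, $\Mc(\mu,\nu)\ne\emptyset$ if and only if there is no match.\hfill$\Box$

\medskip
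\noindent{\bf Proof of Theorem \ref{thm:polar}.} It is enough to treat $d=4$. Apply the construction to $({\rm S}_0)$. Now $m^r,m^c\ge0$, so $\zeta=0$ defines a coupling $\P^0\in\Mc(\mu,\nu)$. Let $\Delta$ be the port of the constraint $0\le\theta\le1$, and let $I$ be the segment described by the barycenters of the rows meeting $\Delta$.

The function $x_4-x_1^2+x_3^2/x_2$ is positive on $I$, where it is the variance of $u$ in the row. It is nonpositive at the barycenter of any column, by the Cauchy--Schwarz inequality. Since $m^r(\Delta)=0$, we get $\P^0[I\times\Phi(\Delta)]=0$.

If there is a match, then $\Mc(\mu,\nu)=\{\P^0\}$, and $I\times\Phi(\Delta)$ is polar. Otherwise, the solution with $\theta=1$ gives a coupling with $p^r(\Delta)>0$. It charges $I\times\Phi(\Delta)$, and therefore differs from $\P^0$.\hfill$\Box$

\subsection{From segments to densities and polytopes}\label{sub:poly}

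A fixed convolution may hide a failure of the convex order. We add a coordinate which records the width of the convolution, so that all small widths are tested. Below, piecewise affine functions have finitely many pieces and rational coefficients.

\begin{Lemma}\label{lem:smooth}
From $\mu,\nu\in\mathcal S_4$ one can compute a rational box $Q=-Q\subset\R^5$, and even concave piecewise affine functions $g_A,g_B\ge1$ on $Q$, such that $F:=g_B-g_A$ has integral zero and
\[
\mu\preceq\nu\quad\text{if and only if}\quad\int_QfF\ge0\ \text{ for all convex }f:\R^5\to\R .
\]
\end{Lemma}

\begin{proof}
\step1 Write $\rho:=\nu-\mu=\sum_kc_kU_{[a_k,b_k]}$. After a rational linear change of coordinates, no coordinate of any $b_k-a_k$ vanishes. For $(r,z)\in\R\times\R^4$, let $F_k(r,z)$ be the length of
\[
\big\{s\in[0,1]:\ |z-a_k-s(b_k-a_k)|_\infty\le r\big\}.
\]
Each of the ten linear inequalities defining this set bounds $s$, from above or from below, by an affine function of $(r,z)$. Hence $F_k=g_k^+$, where $g_k$ is the least upper bound minus the greatest lower bound. The function $g_k$ is concave and piecewise affine, so $F_k=g_k-\min(g_k,0)$ is a difference of two such functions.

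Set $\widetilde F:=\sum_kc_kF_k$, which vanishes for $r\le0$, and $F(\xi):=\widetilde F(\xi)+\widetilde F(-\xi)$. Let $Q:=[-1,1]\times[-N,N]^4$, where $\rho$ is supported in $[1-N,N-1]^4$. Grouping the terms by sign and adding a common constant, we obtain $F=g_B-g_A$ with $g_A,g_B$ of the required form.

\step2 By Fubini's theorem, for $0<r\le1$ and continuous $f:\R^4\to\R$,
\begin{equation}\label{eq:slice}
\int_{[-N,N]^4}f(z)F(r,z)\,dz=\int_{[-r,r]^4}\rho\big[f(\cdot+w)\big]\,dw .
\end{equation}
In particular, every slice $F(r,\cdot)$ has integral zero. If $\mu\preceq\nu$, then \eqref{eq:slice} is nonnegative for convex $f$, and by symmetry so are the slice integrals for $r<0$. This proves the direct implication.

Conversely, let $f:\R^4\to\R$ be convex with $\rho[f]<0$. By continuity, \eqref{eq:slice} is negative for all $r$ in some interval $(0,r_0)\subset(0,1)$. Consider the convex functions
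\[
f_n(r,z):=\max\big\{f(z),\ n(r-r_0),\ -nr\big\}.
\]
On $[-N,N]^4$, the function $f_n(r,\cdot)$ is eventually equal to $f$ if $0<r<r_0$, and eventually constant if $r\notin[0,r_0]$. Its oscillation never exceeds that of $f$. As the slices of $F$ have integral zero, dominated convergence shows that $\int_Qf_nF$ tends to the integral of \eqref{eq:slice} over $(0,r_0)$, which is negative.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:seg} (ii).} Choose a rational $c>0$ with $c|F|<1$ on $Q$. By Lemma \ref{lem:smooth}, $(1-cF)U_Q\preceq U_Q$ if and only if $\mu\preceq\nu$. Map $Q$ affinely onto $[0,1]^5$, and apply (i).\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:poly}.} Choose a rational $K\ge\max_Qg_A$, and set
\[
A:=\{(\xi,t)\in Q\times\R:|t|\le g_A(\xi)\},\qquad B:=\{(\xi,t)\in Q\times\R:|t|\le Kg_B(\xi)\}.
\]
These are rational convex polytopes of $\R^6$, symmetric about the origin. Let $X$ and $Y$ have densities proportional to $g_A$ and $g_B$ on $Q$. The two normalizing constants agree, so $X\preceq Y$ if and only if $\mu\preceq\nu$. Let $V$ be uniform on $[-1,1]$ and independent of $X$ and $Y$. Then $U_A$ is the law of $(X,g_A(X)V)$, and $U_B$ is the law of $(Y,Kg_B(Y)V)$.

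If $U_A\preceq U_B$, then $X\preceq Y$ by projection. Conversely, assume $X\preceq Y$. For convex $f$, the function $a\mapsto\mathbb E[f(\xi,aV)]$ is convex and even, hence nondecreasing on $\R_+$. As $g_A\le K\le Kg_B$, we get
\[
(X,g_A(X)V)\ \preceq\ (X,KV)\ \preceq\ (Y,KV)\ \preceq\ (Y,Kg_B(Y)V).
\]
Thus $U_A\preceq U_B$ if and only if $\mu\preceq\nu$, and Theorem \ref{thm:seg} (i) concludes.\hfill$\Box$

\section{Proof in the plane}\label{sec:plane}

\subsection{Martingale transports and stresses}

Consider an arrangement made of finitely many $\Z^2$-orbits of rational lines, not all parallel. It is locally finite, and it divides the plane into vertices, edges, and bounded open convex regions. A \emph{corner} is a pair $(v,R)$, where $v$ is a vertex of the region $R$. A vertex is \emph{simple} if it lies on exactly two lines.

Each orbit of lines is given a nonzero rational direction vector, defined up to sign. For an edge $e$ ending at $v$, let $\vec e_v$ be the vector of its line, oriented from $v$ along $e$. A \emph{stress} is a real function $\tau$ on the edges such that
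\begin{equation}\label{eq:equil}
\sum_{e\ni v}\tau(e)\,\vec e_v=0\qquad\text{at every vertex }v .
\end{equation}
Constants are stresses. We set $d\tau(v,R):=\tau(e')-\tau(e)$, where $e,R,e'$ follow each other counterclockwise around $v$.

Let $n_\ell$ be the vector of the line $\ell$, rotated by a right angle. Write $\ell=\{p:n_\ell\cdot p=b_\ell\}$, with signs such that $n_\ell\cdot p_0<b_\ell$ at a fixed point $p_0$ lying on no line. The locally finite sum
\[
g(p):=\sum_\ell(n_\ell\cdot p-b_\ell)^+
\]
is equal to $y_R\cdot p-\psi_R$ on each region $R$, for some $y_R\in\Q^2$ and $\psi_R\in\Q$. Moreover,
\begin{equation}\label{eq:contact}
y_R\cdot p-g(p)\le\psi_R,\qquad\text{with equality if and only if }p\in{\rm cl}\,R ,
\end{equation}
since the difference is the sum of $|n_\ell\cdot p-b_\ell|$ over the lines strictly separating $p$ from $R$. In particular, the $y_R$ are distinct. We need three more properties.
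\begin{itemize}
\item For each corner, $|y_R|+|\psi_R|=O(1+|v|^2)$, since $O(1+r)$ lines meet a disc of radius $r$.
\item For opposite corners $(v,R)$ and $(v,R')$, the point $x_v:=\frac12(y_R+y_{R'})$ depends only on $v$. Indeed, near $v$ the function $g$ is affine up to the term $\frac12\sum_{\ell\ni v}|n_\ell\cdot(p-v)|$.
\item For $z\in\Z^2$, the function $g(\cdot+z)-g$ is affine. Hence $y_{R+z}=y_R+Lz$ and $x_{v+z}=x_v+Lz$ for a rational matrix $L$, which is invertible because the $y_R$ are distinct.
\end{itemize}

Let $m$ be a real function on the corners. Assume that it is equal on opposite corners, that it has a nonnegative sum around each vertex, and that $\sum|m(v,R)|(1+|v|^2)<\infty$. Define the nonnegative measures
\begin{equation}\label{eq:planar}
\mu:=\sum_{(v,R)}\Big(m(v,R)\,\delta_{x_v}+|m(v,R)|\,\delta_{y_R}\Big),\qquad
\nu:=\sum_{(v,R)}\big(m(v,R)+|m(v,R)|\big)\,\delta_{y_R}.
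\end{equation}

\begin{Lemma}\label{lem:stress}
We have $\mu\preceq\nu$ if and only if $m+d\tau\ge0$ for some stress $\tau$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem:conf} with $\psi(y_R):=\psi_R$, the labels being the vertices and the regions. A vertex $v$ carries $\sum_Rm(v,R)\delta_{y_R}$, and the minorant \eqref{eq:contact} with $p=v$. A region $R$ carries $\sum_v|m(v,R)|\delta_{y_R}$, and the minorant \eqref{eq:contact} with some $p\in R$. Its contact set is $\{y_R\}$, so this mass cannot move. Thus $\mu\preceq\nu$ if and only if some function $\zeta\ge-m$ on the corners satisfies, for all $v$ and $R$,
\[
\sum_{R'}\zeta(v,R')=0,\qquad\sum_{v'}\zeta(v',R)=0,\qquad\sum_{R'}\zeta(v,R')\,y_{R'}=0 .
\]
Draw an arc across each corner, joining the midpoints of its two edges, counterclockwise around its vertex. This gives a connected, locally finite plane graph. Its faces correspond to the vertices and to the regions, and each face is bounded by a directed cycle. The first two equations say that $\zeta$ sums to zero around each face. As the plane is simply connected, this means that $\zeta=d\tau$ for some function $\tau$ on the edges.

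When the edge $e$ is crossed counterclockwise around $v$, the point $y_R$ increases by $\vec e_v$ rotated by $+\pi/2$. Summing by parts around $v$, we see that the third equation is \eqref{eq:equil}.
\end{proof}

\begin{Remark}\label{rem:impose}
At a simple vertex, \eqref{eq:equil} says that $\tau$ has a single value on each of the two lines, say $\tau_1$ and $\tau_2$. Then $d\tau=\tau_1-\tau_2$ on two opposite corners, and $d\tau=\tau_2-\tau_1$ on the other two. For $l\le r$, giving these corners the masses $-l$ and $r$ \emph{imposes} the condition $l\le\tau_1-\tau_2\le r$.
\end{Remark}

\subsection{A stress computing a linear form}

Let $\gamma_1,\dots,\gamma_k$ be positive rationals. A \emph{cluster} with these coefficients has as \emph{nodes} the vertices $a,b,c$ of a rational triangle, and rational interior points
\[
q_j=\alpha_ja+\beta_jb+(1-\alpha_j-\beta_j)c,\qquad1\le j\le k .
\]
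Its \emph{bars} are the three sides and the segments $q_ja$, $q_jb$, $q_jc$. The vector of a bar is the difference of its endpoints, multiplied by $\gamma_j/\beta_j$ for the bar $q_ja$.

\begin{Lemma}\label{lem:cluster}
The functions $\tau$ on the bars which satisfy \eqref{eq:equil} at all nodes are parametrized linearly by the arbitrary values $t_j:=\tau(q_ja)$. They satisfy $\tau(ab)=-\sum_j\gamma_jt_j$.
\end{Lemma}

\begin{proof}
Let $\bar\tau$ be $\tau$, multiplied by $\gamma_j/\beta_j$ on $q_ja$. Equilibrium at $q_j$ means that the values of $\bar\tau$ on $q_ja,q_jb,q_jc$ are the barycentric coordinates of $q_j$ times a number $z_j$. Equilibrium at $a$, written in the basis $(b-a,c-a)$, then reads
\[
\bar\tau(ab)=-\sum_jz_j\alpha_j\beta_j,\qquad\bar\tau(ac)=-\sum_jz_j\alpha_j(1-\alpha_j-\beta_j).
\]
Each formula is symmetric in the endpoints of the side, so the conditions at $a$, $b$ and $c$ are compatible. Finally, $\gamma_jt_j=z_j\alpha_j\beta_j$.
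\end{proof}

\subsection{Proof of Theorem \ref{thm:plane} for $d=2$}

\step1 \emph{Linear inequalities for a Turing machine.} Let $s(z)$, for $z\in\N^2$, be the content of cell $z_1$ at time $z_2$, including the state if the head is there. It belongs to a finite alphabet $\Gamma$. On the boundary of $\N^2$, the symbol $s(0,z_2)$ is a fixed end marker, $s(1,0)$ carries the initial state, and $s(z_1,0)$ is blank for $z_1\ge2$. With $k_j:=(j-2,-1)$ for $j=1,2,3$, there is a local rule $f:\Gamma^3\to\Gamma$ such that
\[
s(z)=f\big(s(z+k_1),s(z+k_2),s(z+k_3)\big),\qquad z_1,z_2\ge1 .
\]
For $\sigma\in\Gamma$ and $z\in\Z^2$, let $J_\sigma(z):=\{0\}$ if $z\notin\N^2$ or if $\sigma$ carries a halting state. Let $J_\sigma(z):=\{1\}$ if $z$ is on the boundary and $\sigma=s(z)$, and let $J_\sigma(z):=[0,1]$ otherwise. Consider the conditions
\begin{equation}\label{eq:horn}
T_\sigma(z)\in J_\sigma(z),\qquad-1\le\sum_{j=1}^3T_{\sigma_j}(z+k_j)-T_{f(\sigma_1,\sigma_2,\sigma_3)}(z)\le2,
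\end{equation}
the second one for all triples and all $z_1,z_2\ge1$. By induction on time, they force $T_{s(z)}(z)=1$ on $\N^2$, which is impossible if the machine halts. If it does not halt, then $T_\sigma(z):={\bf 1}_{\{z\in\N^2,\ s(z)=\sigma\}}$ is a solution.

\step2 \emph{The arrangement.} Take a \emph{symbol cluster} for each $\sigma\in\Gamma$, with the single coefficient $1$. Take a \emph{rule cluster} for each triple in $\Gamma^3$, with coefficients $\gamma_j:=2^{j-3}$, $j=1,2,3$. Place the node $a$ at distance less than $10^{-3}$ from $-o$, and the other nodes at distance less than $10^{-3}$ from $o$, where $o:=(9,\frac9{100})$ for symbol clusters and $o:=(\frac9{100},9)$ for rule clusters.

Each cluster is then disjoint from its nonzero integer translates. Every bar issuing from $a$ in a rule cluster crosses every bar issuing from $a$ in a symbol cluster, also after a translation by a vector of $\{-1,0,1\}^2$.

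By avoiding finitely many algebraic conditions, we choose the nodes so that all bars have distinct non-horizontal directions. We also require that, within a cluster, no bar has a node in its relative interior, and three bars meet only at a node. The \emph{main lines} are the integer translates of the lines of the bars, with the vectors of these bars.

Next, we translate each cluster by a small rational vector, so that any point common to translates of two different clusters lies on only two main lines. This is possible for the following reason. Up to integer translations, only finitely many pairs of bars can meet. Consider such a pair, and a third orbit of lines. One of the two clusters does not own this orbit, and moving it slides the intersection point transversally to the orbit. So only a locally finite union of proper affine subspaces of translation vectors is excluded.

Finally, add horizontal \emph{ground lines}, with vector $(1,0)$, at heights in $\xi+\frac1N\Z$. We choose $N$ and $\xi\in\Q$ so that they avoid all vertices of the main lines and cross each of their edges. All vertices on ground lines are then simple.

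\step3 \emph{The masses.} Put $e(z):=2^{-z_1-z_2}$. Using Remark \ref{rem:impose}, we impose the following conditions, at simple vertices chosen $\Z^2$-periodically.
\begin{itemize}
\item[(a)] On each edge of the main lines which is not contained in a translated bar, $\tau$ equals its value on a ground line crossing this edge.
\item[(b)] For the symbol cluster $\sigma$ translated by $z$, the value $\tau(q_1a)$, minus the value on a ground line crossing this bar, lies in $e(z)J_\sigma(z)$.
\item[(c)] For the rule cluster $(\sigma_1,\sigma_2,\sigma_3)$ translated by $z$, with $z_1,z_2\ge1$, the value $\tau(q_ja)$ equals $\tau(q_1a)$ in the symbol cluster $\sigma_j$ translated by $z+k_j$.
\item[(d)] For the same triples and $z$, the value $\tau(ab)$ in the symbol cluster $f(\sigma_1,\sigma_2,\sigma_3)$, minus $\tau(ab)$ in the rule cluster, both translated by $z$, lies in $e(z)[-1,2]$.
\end{itemize}
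At any other vertex $v\in z+[0,1)^2$, all corners receive the mass $Me(z)$ if $z_1,z_2\ge-20$, and $0$ otherwise. The integer $M$ is chosen in Step 5. Let $\mu$ and $\nu$ be given by \eqref{eq:planar}.

\step4 \emph{If $\mu\preceq\nu$, the machine does not halt.} Let $\tau$ be given by Lemma \ref{lem:stress}. It is constant along each ground line. In the half-plane $\{p_1<-20\}$ we have $m=0$, hence $d\tau=0$, because $d\tau$ sums to zero around each vertex. Any two ground lines are joined by a path of edges in this half-plane. Subtracting a constant, we may assume that $\tau=0$ on all ground lines.

By (a), $\tau$ vanishes outside the translated bars. A vertex which is not a node lies on at most two bars, which are not parallel. Hence $\tau$ is constant along each bar. A node lies on at least three main lines, so it belongs to a single translated cluster. Lemma \ref{lem:cluster} therefore applies to each translated cluster. Write $e(z)T_\sigma(z)$ for the value $\tau(q_1a)$ in the symbol cluster $\sigma$ translated by $z$. Since $\gamma_je(z+k_j)=e(z)$, conditions (b), (c) and (d) give \eqref{eq:horn}.

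\step5 \emph{If the machine does not halt, then $\mu\preceq\nu$.} Take the solution $T$ of Step 1. Give the symbol clusters the parameters $e(z)T_\sigma(z)$. Give the rule clusters the parameters required by (c) if $z_1,z_2\ge1$, and zero otherwise. Extended by zero outside the bars, this defines a stress satisfying (a)--(d).

Only clusters translated by some $z\in\N^2$ are stressed. They lie in $z+[-10,10]^2$, and their parameters lie in $[0,4e(z)]$. So $|d\tau|\le m$ at all the other vertices, provided that $M$ exceeds a constant which can be computed from the clusters alone. Lemma \ref{lem:stress} gives $\mu\preceq\nu$.

\step6 \emph{The marginals belong to $\mathcal G_2$.} Apply $L^{-1}$ to both measures, which preserves the convex order. Each orbit of points $x_{v+z}$ or $y_{R+z}$ becomes a rational translate of $\Z^2$. There is a computable $N'$ such that the mass contributed by an orbit at the index $z$ is $e(z)$ times a nonnegative rational number, which vanishes if $\min(z_1,z_2)<-N'$ and depends only on $\big(\min(z_1,N'),\min(z_2,N')\big)$.

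Split the range of each coordinate into the points $-N',\dots,N'-1$ and the half-line starting at $N'$. This writes both measures, after normalization, as explicit elements of $\mathcal G_2$. They are in convex order if and only if the machine does not halt.\hfill$\Box$

\end{document}
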